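# Learning a Common Mean with $k$ Gradients per Task: A Cubic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Denevi, Ciliberto, Stamos and Pontil learn the bias vector of ridge regression from $T$ tasks with $n$ points each, and their analysis favors a meta-algorithm that takes one gradient per task. We determine what can be gained from $k$ gradients. We keep their assumptions: inputs in the unit ball of $\mathbb R^d$, noise variance at most $\sigma_\epsilon^2$, and regression vectors that, given the input distribution, have a common mean and covariance at most $\sigma_w^2I$. For a ridge parameter $\lambda\in[1/n,1]$, dimension $d\ge 8k+200$, a mean of squared norm $O(d\sigma_w^2)$, and $T$ above an explicit threshold, the minimax excess transfer risk has order
$$\frac dT\Big(\sigma_w^2\big(\lambda+k^{-3}\big)+\frac{\sigma_\epsilon^2}{n}\Big).$$
The lower bound holds for every adaptive procedure that sees all labels and makes $2k$ products with each design matrix or its transpose. An online method attains the rate, with no condition number and no logarithm. The main tool is a bound on the Fisher information obtainable from matrix–vector products with a nearly square Gaussian matrix.

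## 1 Introduction

In learning-to-learn (LTL), datasets from past tasks are used to tune the algorithm that will be run on the next task. Denevi et al. [6] study the case where this algorithm is ridge regression centered at a vector $h$. They learn $h$ by averaged stochastic gradient descent, splitting each dataset into $r$ training points and $n-r$ test points. When the tasks share a mean of norm at most $B$, their Proposition 3 is strongest at $r=0$. Starting from $h=0$ with step size $1/2$, it bounds the excess transfer risk by
$$\frac{4K_\rho}{T+1}\Big(2B^2+d\sigma_w^2+\frac{d\sigma_\epsilon^2}{n}\Big),\tag{1}$$
where $K_\rho\ge1$ is a condition number of the environment. With $r=0$, the method evaluates one gradient of each task's empirical loss. The term $d\sigma_w^2$ does not decrease with $n$.

We ask how far (1) can be improved, and find that the answer depends on the computation spent on each task. Take $\sigma_w=\sigma_\epsilon=1$, $\lambda=1/n$ and $B^2=O(d)$. If $d\ge8k+200$ and $T$ is large, the best rate with $k$ gradients per task is
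$$\frac{d}{T\min\{k^3,n\}}.$$
In this regime $K_\rho$ can be deleted from (1), and what remains is optimal for one-gradient methods. A further factor $n$ is available, and on the order of $n^{1/3}$ gradients per task are necessary and sufficient to obtain it.

The lower bound is our main contribution. It would not be enough to show that a single ridge problem is hard to solve. A meta-algorithm could average many inaccurate solutions, or rely on the fraction of tasks on which it happens to succeed. We therefore bound the expected information in everything that it observes.

**Paper organization.** Sec. 2 defines the problem and two hard environments. Sec. 3 describes a meta-algorithm, Sec. 4 states the matching bounds, and Sec. 5 lists open questions. The appendix contains the proofs.

**Previous work.** Konobeev et al. [11] give matching bounds on the transfer risk for fixed designs and Gaussian tasks. Their estimator of the mean is generalized least squares, as in random coefficient regression [14]. Bai et al. [3] compute sharp constants for two meta-algorithms under isotropic Gaussian inputs. Neither work limits computation.

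The exponent $1/3$ is known in optimization. Liu et al. [12] show that, in large dimension, minimizing a $\lambda$-strongly convex quadratic with trace-bounded data takes $\lambda^{-1/3}$ gradients, up to logarithms. Our upper bound uses the same idea of removing large eigenvalues before accelerating (see also [1]), with a Nyström preconditioner [8]. The lower bounds for linear systems in [5, 7, 12] show that a solver misses a prescribed accuracy with constant probability. We borrow from Braverman et al. [5] the observation that the unqueried part of a Gaussian matrix stays Gaussian. Fisher information bounds for interactive protocols appear in communication-constrained estimation [4]. We are not aware of an earlier bound of this kind for matrix–vector queries.

## 2 Learning-to-Learn Problem

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_M^2=v^\top Mv$. The letters $c,C$ denote positive absolute constants that may change between lines. We do not optimize them.

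### 2.1 Environment and Transfer Risk

An environment $\rho$ is a distribution over tasks $(p,w,\eta)$. A point of a task consists of an input $x\sim p$ and a label $\langle x,w\rangle+\epsilon$, with independent centered noise $\epsilon\sim\eta$. A dataset $(X,\mathbf y)\in\mathbb R^{n\times d}\times\mathbb R^n$ contains $n$ independent points. Put $\Sigma_p=\mathbb E_{x\sim p}xx^\top$ and $S=X^\top X/n$. Fix $B,\sigma_w>0$ and $\sigma_\epsilon\ge0$.

**Assumption 1** (Example 1 of [6], with a bounded mean). *Inputs satisfy $\|x\|\le1$, and $\mathbb E\lambda_{\min}(\Sigma_p)>0$. Given $p$, the vector $w$ is independent of $\eta$, and*
$$\mathbb E[w|p]=\bar w,\qquad \mathrm{Cov}(w|p)\preceq\sigma_w^2I,\qquad\mathbb E[\epsilon^2|p]\le\sigma_\epsilon^2,\qquad\|\bar w\|\le B.$$

On a new task one minimizes $\frac1n\|Xv-\mathbf y\|^2+\lambda\|v-h\|^2$ over $v$. The transfer risk $\mathcal E_n(h)$ is half the expected squared prediction error of the minimizer. By Proposition 1 and Example 1 of [6],
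$$\mathcal E_n(h)-\min\mathcal E_n=\tfrac12\|h-\bar w\|^2_{\bar\Sigma},\qquad\bar\Sigma=\mathbb E[R\Sigma_pR],\quad R=\lambda(S+\lambda I)^{-1}.\tag{2}$$

### 2.2 Meta-Algorithms with a Budget

A meta-algorithm is given the labels of $T$ independent datasets. A *query* to task $t$ returns $X^{(t)}v$ or $X^{(t)\top}u$, for a vector chosen by the meta-algorithm. We say that it has *budget $k$*, for an integer $k\ge1$, if it makes at most $2k$ queries to each task before returning $\hat h$. It may be randomized, revisit tasks in any order, and use unlimited memory and computation between queries. Define
$$\mathfrak M_k=\inf_{\text{budget }k}\ \sup_{\rho}\ \mathbb E\big[\mathcal E_n(\hat h)-\min\mathcal E_n\big],$$
where $\rho$ ranges over the environments satisfying Asm. 1.

**Remark 1** (What Is Counted). A gradient of $\mathcal L(h)=\frac1{2n}\|Xh-\mathbf y\|^2$ costs two queries. So does a gradient on any sub-batch, or for any other loss of the linear predictions. The method of [6] with split $r$ needs at most $r+2$ queries per task. The model counts products in exact arithmetic, rather than arithmetic operations, so a sweep of single-example updates costs order $n$. The ridge problem on the new task is solved exactly and is not charged.

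### 2.3 Two Hard Environments

In both examples $0<\lambda\le1$ and $w=\bar w+\sigma_wz$, where $z\sim\mathcal N(0,I_d)$ is independent of $(p,\eta)$.

**Example 1.** Draw $j$ uniformly from $\{1,\dots,d\}$. All inputs of the task equal $\sqrt\lambda\,e_j$, and the noise is $\mathcal N(0,\sigma_\epsilon^2)$.

**Example 2.** Fix an integer $\kappa\ge1$ and put $m=2\kappa+100$. Let $\Lambda$ be the law on $m\times(m-26)$ matrices whose density with respect to the standard Gaussian law is proportional to $\phi^2$, where
$$\phi(A)=\min\{1,(4\sqrt m-\|A\|)_+\}.$$
Suppose $d\ge2m$. Choose disjoint sets of coordinates $J_0,J_1,\dots,J_L$, where $L=\lfloor d/m\rfloor-1$, $|J_0|=m-26$, and $|J_j|=m$ for $j\ge1$. The mean $\bar w$ is supported on $J=J_1\cup\dots\cup J_L$, which has at least $d/3$ elements.

A task draws $A\sim\Lambda$ and an independent uniform $j\in\{1,\dots,L\}$. Its input distribution is uniform on $m$ atoms. Atom $i$ equals $\delta e_i$ on $J_j$, equals row $i$ of $A/(8\sqrt m)$ on $J_0$, and vanishes elsewhere. Here $\delta^2=\min\{1,m\lambda\}/2$, so every atom has squared norm at most $3/4$. There is no noise.

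**Remark 2** (Nondegeneracy). To ensure $\mathbb E\lambda_{\min}(\Sigma_p)>0$, replace $p$ with a small probability $\varepsilon$ by the uniform law on $e_1,\dots,e_d$. Both examples then satisfy Asm. 1 whenever $\|\bar w\|\le B$.

## 3 The Preconditioned Stochastic Meta-Algorithm

### 3.1 The Preconditioning Step

For $k\ge40$, let $\ell=\lfloor k/5\rfloor$ and let $\nu$ be the largest odd integer not exceeding $\ell/8$. With $\mathsf T_\nu$ the Chebyshev polynomial, set
$$\omega=\frac{90}\ell,\qquad\alpha=\lambda+\frac\omega{\nu^2},\qquad\tau=\frac1{2\nu^2},\qquad q(x)=1-\frac{\mathsf T_\nu(1+\tau-x)}{\mathsf T_\nu(1+\tau)}.$$
Then $\psi(x)=q(x)/x$ is a polynomial of degree $\nu-1$.

Given a dataset, draw a standard Gaussian matrix $G\in\mathbb R^{d\times2\ell}$. Let $\Pi$ be the orthogonal projector onto the range of $SG$, and define
$$g(h)=\psi\big(\tilde M^{-1}(S+\alpha I)\big)\,\tilde M^{-1}\nabla\mathcal L(h),\qquad\tilde M=S\Pi+(\omega+\alpha)I.\tag{3}$$
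The matrix $\tilde M$ is invertible because $S\Pi$ has nonnegative eigenvalues. Since $Sv=\nabla\mathcal L(h+v)-\nabla\mathcal L(h)$, computing $SG$, $S\Pi$ and (3) takes at most $4\ell+\nu\le k$ gradients.

For $k<40$, put $g(h)=\nabla\mathcal L(h)$ and $\alpha=1$.

### 3.2 The Stochastic Step

> **Algorithm 1**
>
> Set $h^{(0)}=0$ and $\gamma=1/27$.
>
> For $t=1,\dots,T$, compute $g(h^{(t-1)})$ on dataset $t$ and set $h^{(t)}=h^{(t-1)}-\gamma\,g(h^{(t-1)})$.
>
> Return $\hat h=\frac1{T+1}\sum_{t=0}^Th^{(t)}$.

Only two vectors are kept between tasks. For $k<40$ this is the method of [6] with $r=0$.

## 4 Statistical Analysis

Define
$$T_0=\frac{d^2(\sigma_w^2+\sigma_\epsilon^2/n)}{\lambda B^2}.$$

**Theorem 1** (Lower Bound). *Let $0<\lambda\le1$ and $d\ge8k+200$. For all $n,T\ge1$,*
$$\mathfrak M_k\ge\frac{c\,d}{T+T_0}\Big(\sigma_w^2(\lambda+k^{-3})+\frac{\sigma_\epsilon^2}n\Big).$$
*Without the term $k^{-3}$, the bound holds in every dimension and with unrestricted access to the data.*

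**Theorem 2** (Upper Bound). *Let $1/n\le\lambda\le1$. Under Asm. 1, Alg. 1 has budget $k$ and satisfies*
$$\mathbb E\big[\mathcal E_n(\hat h)-\min\mathcal E_n\big]\le\frac C{T+1}\Big((B^2+d\sigma_w^2)(\lambda+k^{-3})+\frac{d\sigma_\epsilon^2}n\Big).$$

Where both theorems apply, they match up to constants provided $T\ge T_0$ and $B^2=O(d\sigma_w^2)$.

One might hope to avoid the cost by skipping some tasks and spending more on others. The threshold $k\asymp\lambda^{-1/3}$ persists.

**Theorem 3** (Pooled Budget). *Let $0<\lambda\le k^{-3}$ and $d\ge208\lambda^{-1/3}$. Every meta-algorithm making at most $2kT$ queries in total has, on some environment satisfying Asm. 1, expected excess transfer risk at least*
$$\frac{c\,d\,\sigma_w^2\lambda}{T+T_0}\,(k^3\lambda)^{-1/7}.$$

Both lower bounds rest on the following fact.

**Proposition 4** (Information in Matrix–Vector Queries). *Let $m=2\kappa+100$, $A\sim\Lambda$ and $\sigma>0$. Let $y=A\xi+\sigma\zeta$, where $\xi,\zeta$ are standard Gaussian vectors and $A,\xi,\zeta$ are independent. A procedure sees $y$ and makes at most $\kappa$ adaptive products with $A$ or $A^\top$. If $\mathcal T$ denotes everything it observes, then*
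$$\mathbb E\big\|\mathbb E[\zeta|\mathcal T]\big\|^2\le Cm\sigma^2.$$

If $A$ were known, the left side would be at least $26$ for every $\sigma$, because projecting $y$ onto $\ker A^\top$ removes $A\xi$. With $\kappa$ products, $A\xi$ hides $\zeta$ as well as white noise of constant variance would.

**Sketch of the proof of Theorem 1.** Ex. 1 gives the terms that do not involve $k$. In Ex. 2, take $m\asymp k$. The coordinates $J_0$ cannot fit the component of the labels in $\ker A^\top$, so the trace of $\bar\Sigma$ on $J$ is at least $\delta^2/m$. By Prop. 4 with $\sigma=8\sqrt m\,\delta$, one task supplies Fisher information of trace $O(m^2\delta^2/\sigma_w^2)$. The ratio of these quantities has order $\sigma_w^2/m^3$, and the van Trees inequality multiplies it by $d/T$.

## 5 Conclusion and Future Work

In the regime where our bounds match, the term $d\sigma_w^2/T$ of [6] is the cost of using one gradient per task. It falls as $k^{-3}$ until it reaches the statistical limit $d\sigma_w^2\lambda/T$. We leave open the rate for $\lambda<1/n$ and the dependence on $B$ when $B^2\gg d\sigma_w^2$. For pooled budgets we locate the threshold, but we do not claim that the exponent $1/7$ is sharp.

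# Appendix

App. A proves Prop. 4, App. B the two lower bounds, and App. C the upper bound. We use the following standard facts.

- If $Z$ is an $a\times b$ standard Gaussian matrix, then $\mathbb E\|Z\|\le\sqrt a+\sqrt b$.
- If also $b\ge a$ and $\|f\|=1$, then $f^\top(ZZ^\top)^{-1}f\sim1/\chi^2_{b-a+1}$.
- The variable $1/\chi^2_j$ has finite moments of order below $j/2$, and mean $1/(j-2)$ for $j>2$.
- Matrix inversion is operator convex on positive definite matrices.

## A Proof of Prop. 4

Until A.3, let $A\in\mathbb R^{m\times N}$ be standard Gaussian, with $|N-m|\le78$. We will compare the tall model $N=m-26$ with the wide model $N=m+26$, in which $AA^\top$ is invertible. By conditioning on its random seed, we may assume the procedure is deterministic.

### A.1 The Law of the Observations

**Normal form.** After step $i$ we maintain orthonormal vectors $v_1,\dots,v_i$ with span $V_i$, their images $a_l=Av_l$, and a subspace $U_i\subseteq\mathbb R^m$ with $A^\top U_i\subseteq V_i$. Initially both subspaces are zero. These data determine $A$ on $V_i$ and $A^\top$ on $U_i$. By orthogonalizing queries, revealing extra information and padding, we may assume there are exactly $\kappa$ steps of two types.

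- In a *right step*, the procedure chooses a unit vector $v_i\perp V_{i-1}$ and receives $a_i$. We keep $U_i=U_{i-1}$.
- In a *left step*, it chooses a unit vector $u_i\perp U_{i-1}$. Write the component of $A^\top u_i$ orthogonal to $V_{i-1}$ as $r_iv_i$, with $r_i>0$. It receives $v_i$ and $a_i$, and we add $u_i$ to $U_{i-1}$.

Let $P_i$ be the orthogonal projector onto $U_i^\perp$, and omit the index when $i=\kappa$. Define
$$A_1=[a_1,\dots,a_\kappa],\qquad\xi_1=(v_i^\top\xi)_{i\le\kappa},\qquad s=\|\xi_\perp\|^2,\qquad a_*=A\xi_\perp/\sqrt s,$$
where $\xi_\perp$ is the projection of $\xi$ onto $V^\perp$. Let $A_2$ be the image under $A$ of an orthonormal basis of $(V+\mathbb R\xi)^\perp$. Then $[A_1,a_*,A_2]$ equals $A$ times an orthogonal matrix, and $A\xi=A_1\xi_1+\sqrt s\,a_*$.

**A reference experiment.** First feed the procedure a fixed vector $y$, unrelated to $(A,\xi)$. By rotational invariance and induction, the block of $A$ from $V_i^\perp$ to $U_i^\perp$ is standard Gaussian given the first $i$ steps. This has three consequences.

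- In a right step, $a_i\sim\mathcal N(0,P_i)$.
- In a left step, $a_i=r_iu_i+\mathcal N(0,P_i)$ with $r_i^2\sim\chi^2_{N-i+1}$, and $v_i$ is uniform on the unit sphere of $V_{i-1}^\perp$. These three random ingredients are independent.
- Given all the steps, $\xi_1\sim\mathcal N(0,I)$, $s\sim\chi^2_{N-\kappa}$, and $a_*$ and the columns of $A_2$ are $\mathcal N(0,P)$, all independently.

Two rank properties hold almost surely. First, $A_1$ is injective, since each $a_i$ has a Gaussian component in more than $\kappa$ dimensions. Second, $A_1^\top$ is injective on $U$, since the matrix $(u_l^\top a_i)$ indexed by the left steps is triangular with diagonal $(r_i)$.

**The true experiment.** Write $\varphi_M$ for the density of $\mathcal N(0,M)$. The true joint law is obtained by multiplying the reference law by
$$\varphi_{\sigma^2I}(y-A_1\xi_1-\sqrt s\,a_*)\,dy.$$
Let $\mathcal G$ be generated by $y$, all the steps, and $s$. Put
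$$\Omega=A_1A_1^\top+sP+\sigma^2I.$$
We obtain two facts.

**(F1)** The law of $y$, the steps and $s$ is the reference law multiplied by $\varphi_\Omega(y)\,dy$.

**(F2)** Given $\mathcal G$, the triple $(\xi_1,a_*,\zeta)$ is distributed as independent Gaussians with covariances $I,P,I$, conditioned on $A_1\xi_1+\sqrt s\,a_*+\sigma\zeta=y$. The columns of $A_2$ are independent of this triple and remain i.i.d. $\mathcal N(0,P)$.

The multiplying factor does not involve the vectors $v_i$. Those produced by left steps can therefore be generated from an independent seed without changing the joint law of $y$, the steps, and $(\xi_1,s,a_*,A_2)$. Fix that seed as well.

The procedure is now a rule that selects the type of step $i$, and the vector $u_i$, from $(y,a_1,\dots,a_{i-1})$. Such a rule can be run against a Gaussian matrix with any of our values of $N$, using arbitrary admissible vectors $v_i$ in right steps. Facts (F1) and (F2) describe the result for each $N$. Write $\mathbb E_-$ and $\mathbb E_+$ for expectations with $N=m-26$ and $N=m+26$. All bounds below are uniform over rules.

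### A.2 Bounding $\Omega^{-1}$

**Lemma 5** (Changing the Number of Columns). *Every function $F\ge0$ of $(y,A_1,s)$ satisfies $\mathbb E_\mp F\le C(\mathbb E_\pm F^2)^{1/2}$.*

**Proof.** By (F1), the density $p_N$ of $(y,A_1,s)$, relative to a common dominating measure, depends on $N$ only through at most $\kappa+1$ chi-square densities $f_j$. For $N=m\pm26$, each has $j-52\ge\kappa+22$. Since $(\log\Gamma)''(x)\le2/x$ for $x\ge1$,
$$\frac{f_j^2}{f_{j-52}f_{j+52}}=\frac{\Gamma(j/2-26)\Gamma(j/2+26)}{\Gamma(j/2)^2}\le\exp\frac{52^2}{\kappa+22}.$$
Multiplying these bounds gives $p_N\le C\sqrt{p_{N-52}\,p_{N+52}}$. Apply Cauchy–Schwarz, noting that both densities under the root integrate to one. ∎

Let $D$ be the image under $A_1$ of an orthonormal basis of $\{x:A_1x\in U^\perp\}$. It has $\kappa-\dim U$ linearly independent columns, all in $U^\perp$. Put $\Xi=\operatorname{tr}(D^\top D)^{-1}$, with $\Xi=0$ if there are no columns. Since $\Omega\succeq DD^\top+sP+\sigma^2I$,
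$$\operatorname{tr}(P\Omega^{-1})\le\frac{m-\kappa}s+\Xi.\tag{4}$$

**Lemma 6.** *$\mathbb E_+(1+\Xi)^4\le C$.*

**Proof.** Work first in the tall model. The matrix $Y=[D,A_2]$ equals $A$ times a matrix with orthonormal columns, so $\operatorname{tr}(Y^\top Y)^{-1}\le\operatorname{tr}(A^\top A)^{-1}$. The upper left block of $(Y^\top Y)^{-1}$ is
$$(D^\top D)^{-1}+D^\dagger A_2\,(A_2^\top P'A_2)^{-1}(D^\dagger A_2)^\top,$$
where $D^\dagger$ is the pseudoinverse and $P'=P-DD^\dagger$ has rank $m-\kappa$.

Given $\mathcal G$, the matrices $D^\dagger A_2$ and $P'A_2$ are independent Gaussians. The second term therefore has conditional expected trace $\Xi(N-\kappa-1)/26\ge\Xi N/52$. Hence
$$\Xi\le52\,\mathbb E_-\big[N^{-1}\operatorname{tr}(A^\top A)^{-1}\,\big|\,\mathcal G\big].$$
Each diagonal entry of $(A^\top A)^{-1}$ has law $1/\chi^2_{27}$. Jensen's inequality gives $\mathbb E_-\Xi^8\le C$, and Lemma 5 finishes the proof. ∎

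**Lemma 7.** *The variable $b=24/s+\|P\Omega^{-1}y\|^2$ satisfies $\mathbb E_+b^4\le C$.*

**Proof.** In the wide model, (F1) shows that $s$, given $(y,A_1)$, has density
$$\pi(s)\propto s^{(N-\kappa)/2-1}e^{-s/2}(\det\Omega)^{-1/2}e^{-y^\top\Omega^{-1}y/2}.$$
Differentiating in $s$ and using (4),
$$2(\log\pi)'=\frac{N-\kappa-2}s-1-\operatorname{tr}(P\Omega^{-1})+\|P\Omega^{-1}y\|^2\ge b-1-\Xi.$$
Also $P\Omega^{-1}P\preceq P/s$, so
$$b'=-\frac{24}{s^2}-2\|P\Omega^{-1}y\|_{\Omega^{-1}}^2\ge-\frac{2b}s\ge-\frac{b^2}{12}.$$
It follows that $(b^3\pi)'\ge\big(b^4/4-(1+\Xi)b^3/2\big)\pi$.

Because $\sigma>0$, near zero we have $b=O(1/s)$ and $\pi=O(s^{(N-\kappa)/2-1})$. At infinity $b$ is bounded and $\pi$ decays exponentially. Thus $b^4\pi$ is integrable and $b^3\pi$ vanishes at both ends. Integration gives
$$\int b^4\pi\le2(1+\Xi)\int b^3\pi.$$
By Hölder's inequality, $\int b^4\pi\le16(1+\Xi)^4$. Apply Lemma 6. ∎

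**Lemma 8.** *In the wide model, $\Omega^{-1}\preceq(1+2b)\,\mathbb E_+[(AA^\top)^{-1}|\mathcal G]$.*

**Proof.** Condition on $\mathcal G$ and $a_*$, and put $H=A_1A_1^\top+a_*a_*^\top$. Then $AA^\top=H+A_2A_2^\top$. Since $A_1^\top$ is injective on $U$, we have $H+P\succ0$. Choose an invertible $E$ with
$$EHE^\top=\operatorname{diag}(h_i),\qquad EPE^\top=\operatorname{diag}(1-h_i).$$
By (F2), $EAA^\top E^\top$ is distributed as the Gram matrix of the vectors
$$\big(\sqrt{h_i}\,e_i,\ \sqrt{1-h_i}\,g_i\big),\qquad i=1,\dots,m,$$
where the $g_i$ are independent standard Gaussians in $\mathbb R^{N-\kappa-1}$. Changing the signs of the $g_i$ shows that the expected inverse of this Gram matrix is diagonal.

Entry $(i,i)$ of the inverse is the reciprocal of the squared distance from vector $i$ to the span of the others. As $\operatorname{rank}H\le\kappa+1$, at least $m-\kappa-2$ of the others have $h_l=0$. Projecting onto that many of them bounds the squared distance by $h_i+(1-h_i)\chi^2_{27}$. Jensen's inequality now gives
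$$\mathbb E_+[(AA^\top)^{-1}|\mathcal G,a_*]\succeq(H+27P)^{-1}.$$

By (F2), given $\mathcal G$ the vector $a_*$ has mean $\sqrt s\,P\Omega^{-1}y$ and covariance at most $P$. Therefore
$$\mathbb E_+[H+27P|\mathcal G]\preceq A_1A_1^\top+\big(28+s\|P\Omega^{-1}y\|^2\big)P\preceq A_1A_1^\top+2sbP\preceq(1+2b)\Omega.$$
Operator convexity of the inverse completes the proof. ∎

Fix a unit vector $f$ and put $F=f^\top\Omega^{-1}f$. In the wide model, $f^\top(AA^\top)^{-1}f\sim1/\chi^2_{27}$ has a finite fourth moment. Lemmas 7 and 8, with Cauchy–Schwarz and conditional Jensen, give $\mathbb E_+F^2\le C$. By Lemma 5,
$$\mathbb E_-F\le C.\tag{5}$$

### A.3 Completing the Proof

All expectations in this subsection refer to the tall Gaussian model. Put $\zeta_f=\langle f,\zeta\rangle$ and $\mu=\mathbb E[\zeta_f|\mathcal G]$. By (F2),
$$\operatorname{Var}(\zeta_f|\mathcal G)=1-\sigma^2F,\qquad\operatorname{Cov}(a_*,\zeta_f|\mathcal G)=-\sigma\sqrt s\,P\Omega^{-1}f.$$
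Since $\zeta_f$ is standard Gaussian, the first identity gives $\mathbb E\mu^2=\sigma^2\mathbb EF$. Since $sP\preceq\Omega$, the covariance has norm at most $\sigma\sqrt F$.

It remains to pass to $A\sim\Lambda$. The cutoff $\phi(A)=\phi([A_1,a_*,A_2])$ is 1-Lipschitz in $a_*$. Let $\bar\phi=\mathbb E[\phi^2|\mathcal G]^{1/2}\le1$. Gaussian integration by parts, conditionally on $\mathcal G$, yields
$$\big|\mathbb E[\zeta_f\phi^2|\mathcal G]\big|\le|\mu|\bar\phi^2+2\sigma\sqrt F\,\bar\phi.$$
By Markov's inequality, $\mathbb E\phi^2\ge\mathbb P(\|A\|\le3\sqrt m)\ge1/3$.

Under $\Lambda$, the conditional mean of $\zeta_f$ is $\mathbb E[\zeta_f\phi^2|\mathcal G]/\bar\phi^2$, and the law of the conditioning variables is reweighted by $\bar\phi^2/\mathbb E\phi^2$. The second moment of that conditional mean is thus at most
$$3\,\mathbb E\big(|\mu|+2\sigma\sqrt F\big)^2\le27\sigma^2\,\mathbb EF\le C\sigma^2,$$
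by (5). Conditioning on $\mathcal T$ in place of $\mathcal G$ can only decrease it. Summing over an orthonormal basis of vectors $f$ proves Prop. 4. ∎

## B Proofs of Theorems 1 and 3

### B.1 From Information to Risk

Consider either example, taking $J=\{1,\dots,d\}$ in Ex. 1. Let $\Pi_J$ be the coordinate projector. Draw the coordinates $\bar w_i$, $i\in J$, independently with density proportional to $\cos^2(\pi\sqrt d\,x/2B)$ on $|x|\le B/\sqrt d$, and set the others to zero. Then $\|\bar w\|\le B$, and each coordinate's prior has Fisher information $\pi^2d/B^2$.

Let $\mathcal F$ be generated by $\bar w$, the seed, and all observations, including any side information about individual tasks that we grant at the start. Define
$$\iota=\frac1T\sum_{t=1}^T\mathbb E\big\|\mathbb E[z_J^{(t)}|\mathcal F]\big\|^2.$$
The next lemma is the van Trees argument [9].

**Lemma 9.** *If $\bar\Sigma\succeq\beta\Pi_J$, the expected excess transfer risk, averaged over the prior, is at least*
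$$\frac{\beta|J|^2\sigma_w^2/2}{T\iota+\pi^2d^2\sigma_w^2/B^2}.$$

**Proof.** We may assume that $\hat h_J$ is square integrable. Let $\Psi_0$ be the score of the prior. The gradient in $\bar w_J$ of the log-density of $(\bar w_J,w^{(1)},\dots,w^{(T)})$ is
$$\Psi=\Psi_0+\sigma_w^{-1}\sum_tz_J^{(t)}.$$
The output is a function of the $w^{(t)}$ and of variables independent of them and of $\bar w$. Integration by parts gives $\mathbb E\langle\hat h_J-\bar w_J,\Psi\rangle=|J|$, and hence
$$|J|^2\le\mathbb E\|\hat h_J-\bar w_J\|^2\ \mathbb E\|\mathbb E[\Psi|\mathcal F]\|^2.$$

The tasks and their samples are independent given $\bar w$ and the seed. Each observation is a function of one of them, selected from earlier observations. By induction, they remain independent given $\mathcal F$. Thus, for $t\ne t'$,
$$\mathbb E\big\langle\mathbb E[z_J^{(t)}|\mathcal F],\mathbb E[z_J^{(t')}|\mathcal F]\big\rangle=\mathbb E\langle z_J^{(t)},z_J^{(t')}\rangle=0.$$
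The cross terms with $\Psi_0$ vanish too, since $\Psi_0$ is $\mathcal F$-measurable and independent of each $z^{(t)}$. So $\mathbb E\|\mathbb E[\Psi|\mathcal F]\|^2\le\pi^2d^2/B^2+T\iota/\sigma_w^2$. Conclude with (2). ∎

Under the modification of Rem. 2, we reveal which tasks were replaced. The bounds on $\iota$ below then increase by at most $\varepsilon d$, and $\beta$ loses at most a factor $1-\varepsilon$. For small enough $\varepsilon$ this affects only constants, so we omit it from the calculations.

### B.2 The Two Examples

**Ex. 1.** Here $\bar\Sigma=\frac\lambda{4d}I$. The entire dataset amounts to the index $j$ and one observation of $w_j$ in Gaussian noise of variance $\sigma_\epsilon^2/(n\lambda)$. With unrestricted access,
$$\iota=\frac{\lambda\sigma_w^2}{\lambda\sigma_w^2+\sigma_\epsilon^2/n}.$$
Lemma 9 gives the lower bound
$$\frac{c\,d\,(\lambda\sigma_w^2+\sigma_\epsilon^2/n)}{T+T_0}.\tag{6}$$

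**Lemma 10.** *In Ex. 2, $\bar\Sigma\succeq\beta\Pi_J$ with $\beta|J|\ge\delta^2/m$.*

**Proof.** For a task using block $J_j$, reflecting coordinate $i$ of that block has the same effect on the matrices $xx^\top$ as negating row $i$ of $A$. It has no effect on other tasks. Since $\Lambda$ is invariant under row sign changes, the rows of $\bar\Sigma$ indexed by $J$ have no off-diagonal entries. By permutation symmetry their diagonal entries share one value $\beta$. Thus $\bar\Sigma\succeq\beta\Pi_J$.

Let $P_0$ project onto $\ker A^\top$, which has dimension 26. For a task using $J_j$ and any vector $v$,
$$\|v\|^2_{\Sigma_p}=\frac1m\Big\|\delta v_{J_j}+\frac{Av_{J_0}}{8\sqrt m}\Big\|^2\ge\frac{\delta^2}m\|P_0v_{J_j}\|^2.$$
Let $R_j$ and $S_j$ be the diagonal blocks of $R$ and $S$ on $J_j$. Summing over $v=Re_i$, $i\in J_j$, gives
$$\beta|J|\ge\frac{\delta^2}m\,\mathbb E\|P_0R_j\|_{\mathrm F}^2\ge\frac{\delta^2}{26m}\big(\mathbb E\operatorname{tr}P_0R_j\big)^2.$$
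Now $R\succeq I-S/\lambda$ and $\mathbb E[S_j|p]=(\delta^2/m)I\preceq(\lambda/2)I$. Hence $\mathbb E\operatorname{tr}P_0R_j\ge13$. ∎

By Lemmas 9 and 10, the risk in Ex. 2 is at least
$$\frac{c\,d\,\sigma_w^2\,\delta^2/m}{T\iota+d^2\sigma_w^2/B^2}.\tag{7}$$

To bound $\iota$, reveal for each task its block index, the indices of the sampled atoms, and the labels of all $m$ atoms. Fix a task $t$. Condition on $\bar w$, the seed, all other tasks and their samples, and the block and atom indices of task $t$.

The atom labels of task $t$ are then equivalent to
$$y=A\xi+\sigma\zeta,\qquad\xi=z_{J_0},\quad\zeta=z_{J_j},\quad\sigma=8\sqrt m\,\delta.$$
Each query to this task can be answered with one product with $A$ or $A^\top$. The coordinates of $z_J$ outside $J_j$ are independent of all observations. Extra conditioning can only increase the second moment of a conditional mean. So the contribution of task $t$ to $T\iota$ is at most $\mathbb E\|\mathbb E[\zeta|\mathcal T]\|^2$, where $\mathcal T$ records the observations of the resulting procedure.

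**Proof of Theorem 1.** Take $\kappa=2k$, so that $m=4k+100$ and $d\ge2m$. Prop. 4 gives $\iota\le Cm^2\delta^2$. Since $m^2\delta^2\ge\lambda$, the bound (7) is at least
$$\frac{c\,d\,\sigma_w^2}{m^3(T+T_0)}.$$
The larger of this bound and (6) is at least half their sum. The last assertion of the theorem is (6) alone. ∎

**Proof of Theorem 3.** Put $\theta=(k^3\lambda)^{1/7}\in[\lambda,1]$ and $\kappa=\lceil k/\theta^2\rceil$. Then $m\le104k/\theta^2$, so $m^3\lambda\le104^3\theta$. In particular $d\ge2m$ and $m\lambda/208\le\delta^2\le m\lambda/2$. Also $m\sigma^2\le C\theta$.

Let $O_t$ be the event that task $t$ receives more than $\kappa$ queries. The total budget gives
$$\frac1T\sum_t\mathbb P(O_t)\le\frac{2k}\kappa\le2\theta^2.$$
Under the conditioning above, $O_t$ is determined by $y$ and the first $\kappa$ answers. Off $O_t$, the observations agree with those of the procedure stopped after $\kappa$ queries. Applying Prop. 4 there and conditional Jensen on $O_t$,
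$$\mathbb E\|\mathbb E[\zeta|\mathcal T]\|^2\le Cm\sigma^2+\mathbb E\big[\|\hat\zeta\|^2\mathbf 1_{O_t}\big],\qquad\hat\zeta=\mathbb E[\zeta|A,y].$$

Given $A$, we have $\hat\zeta\sim\mathcal N\big(0,\sigma^2(AA^\top+\sigma^2I)^{-1}\big)$. Thus $\|P_0\hat\zeta\|^2\sim\chi^2_{26}$, and
$$\mathbb E\|(I-P_0)\hat\zeta\|^2\le\sigma^2\,\mathbb E\operatorname{tr}(A^\top A)^{-1}\le3m\sigma^2/25,$$
because $\Lambda$ has density at most 3 relative to the Gaussian law. By Cauchy–Schwarz, task $t$ contributes at most $Cm\sigma^2+C\sqrt{\mathbb P(O_t)}$.

Averaging over $t$ gives $\iota\le C\theta$. Substitute this in (7), and use $\delta^2/m\ge\lambda/208$ and $\theta\ge\lambda$. ∎

## C Proof of Theorem 2

For every $k$ we have $1/n\le\lambda\le\alpha\le C(\lambda+k^{-3})$. In this appendix put
$$Z=X/\sqrt n,\qquad K=ZZ^\top,\qquad F=S(S+\alpha I)^{-1}.$$

**Lemma 11.** *$\bar\Sigma\preceq8\alpha\,\mathbb EF$.*

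**Proof.** Fix $p$ and write $\Sigma=\Sigma_p$. We first follow the exchangeability argument of [13]. Add an independent input $x$, and set $H=X^\top X+xx^\top$ and $R_+=n\lambda(H+n\lambda I)^{-1}$. The Sherman–Morrison formula gives
$$Rx=\Big(1+\frac{x^\top Rx}{n\lambda}\Big)R_+x,$$
and the scalar factor lies in $[1,2]$. By exchangeability and operator concavity,
$$\mathbb E[R\Sigma R]\preceq\frac4{n+1}\mathbb E[R_+HR_+]\preceq\frac{4n\lambda}{n+1}\mathbb E\big[H(H+n\lambda I)^{-1}\big]\preceq4\lambda\Sigma(\Sigma+\lambda I)^{-1}.$$
The last expression increases with $\lambda$, so it is at most $8\alpha\Sigma(\Sigma+2\alpha I)^{-1}$.

Next, expanding $\|v-(S+\alpha I)u\|_F^2\ge0$, where $\|\cdot\|_F$ is the seminorm of the matrix $F$, gives
$$v^\top Fv\ge2u^\top Sv-u^\top(S^2+\alpha S)u.$$
Moreover $\mathbb ES^2\preceq\Sigma^2+\Sigma/n\preceq\Sigma^2+\alpha\Sigma$. Taking $u=(\Sigma+2\alpha I)^{-1}v$ shows that $\mathbb EF\succeq\Sigma(\Sigma+2\alpha I)^{-1}$. Average over $p$. ∎

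**Lemma 12.** *We have $g(h)=Z^\top W(Zh-\mathbf y/\sqrt n)$, where the symmetric matrix $W$ and a scalar $\Theta$ depend only on $(X,G)$ and satisfy*
$$\tfrac13(K+\alpha I)^{-1}\preceq W\preceq\Theta(K+\alpha I)^{-1},\qquad\mathbb E[\Theta^2|X]\le9.$$

**Proof.** For $k<40$, take $W=I$ and $\Theta=2$. Otherwise define
$$M=Z\Pi Z^\top+(\omega+\alpha)I,\qquad H=M^{-1/2}(K+\alpha I)M^{-1/2},\qquad W=M^{-1/2}\psi(H)M^{-1/2}.$$
The identities $Z^\top M=\tilde MZ^\top$ and $Z^\top K=SZ^\top$ show that this $W$ reproduces (3).

Let $\Delta=\|Z(I-\Pi)Z^\top\|$. Then
$$\frac{\alpha}{\omega+\alpha}M\preceq K+\alpha I\preceq\max\{1,\Delta/\omega\}M,$$
so the spectrum of $H$ lies in $[\tau,\max\{1,\Delta/\omega\}]$.

Since $\mathsf T_\nu(1+\tau)\ge1+\nu^2\tau=3/2$, we have $1/3\le q\le5/3$ on $[\tau,2+\tau]$. Since $\nu$ is odd, $1\le q(x)\le1+(2x)^\nu$ for $x>2+\tau$. The matrix inequalities therefore hold with
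$$\Theta=2+(2\Delta/\omega)^\nu.$$

It remains to control $\Delta=\|(I-\Pi)S(I-\Pi)\|\le\|(I-\Pi)S\|$. If $2\ell\ge d$, it is zero. Otherwise we use Theorem 10.8 of [10], with target rank and oversampling both equal to $\ell\ge4$. Write $s_1\ge s_2\ge\dots$ for the eigenvalues of $S$. That theorem implies that, for $u,v\ge1$,
$$\|(I-\Pi)S\|\le5v\Big[\Big(1+\frac u{\sqrt\ell}\Big)s_{\ell+1}+\Big(\frac1\ell\sum_{i>\ell}s_i^2\Big)^{1/2}\Big]$$
except with probability at most $5v^{-\ell}+e^{-u^2/2}$.

As $\operatorname{tr}S\le1$, we have $s_i\le1/i$. Choosing $u=v\sqrt\ell$ gives $\mathbb P(\ell\Delta>15v^2|X)\le6v^{-\ell}$. Integrating this tail yields $\mathbb E[(\ell\Delta/15)^{\ell/4}|X]\le7$. Since $\ell\ge8$ and $2\nu\le\ell/4$, the conditional $L^{2\nu}$ norm of $\Delta$ is at most $45/\ell=\omega/2$. Hence $\mathbb E[\Theta^2|X]\le9$. ∎

**Proof of Theorem 2.** We use the usual analysis of averaged least squares (see [2] and App. C of [6]), in a form that needs only second moments. Put $Q=Z^\top WZ$ and $\bar Q=\mathbb EQ$. With $\boldsymbol\epsilon$ the vector of label noise,
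$$g(h)=Q(h-\bar w)-\chi,\qquad\chi=Q(w-\bar w)+Z^\top W\boldsymbol\epsilon/\sqrt n.$$
Lemma 12 gives
$$F/3\preceq Q\preceq\Theta F,\qquad Q^2\preceq\Theta^2F,\qquad Z^\top W^2Z\preceq\Theta^2F/\alpha.$$
Given $(p,X,G)$, the two terms of $\chi$ are centered and uncorrelated. Setting $\varsigma=\sigma_w^2+\sigma_\epsilon^2/(n\alpha)$, we obtain
$$\mathbb EQ^2\preceq27\bar Q,\qquad\mathbb E\chi\chi^\top\preceq27\varsigma\bar Q.$$

Let $v_t=h^{(t)}-\bar w$ and $\mathcal A(Y)=\mathbb E[(I-\gamma Q)Y(I-\gamma Q)]$. The map $\mathcal A$ preserves the semidefinite order. As $\gamma=1/27$, it satisfies $0\preceq\mathcal A(I)\preceq I-\gamma\bar Q$, so it does not increase the trace of a positive semidefinite matrix. From
$$\mathbb Ev_tv_t^\top=\mathcal A(\mathbb Ev_{t-1}v_{t-1}^\top)+\gamma^2\,\mathbb E\chi\chi^\top,$$
induction gives $\mathbb Ev_tv_t^\top\preceq\mathcal A^t(v_0v_0^\top)+\varsigma I$. Thus $\mathbb E\|v_t\|^2\le B^2+d\varsigma$.

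For $i\ge0$ we have $\mathbb E[v_{t+i}|v_t]=(I-\gamma\bar Q)^iv_t$, and $0\preceq\gamma\bar Q\preceq I$. Expanding the square and summing a geometric series,
$$\mathbb E\Big\|\sum_{t=0}^Tv_t\Big\|_{\bar Q}^2\le2\sum_{t=0}^T\sum_{i\ge0}\mathbb E\,v_t^\top\bar Q(I-\gamma\bar Q)^iv_t\le\frac2\gamma(T+1)(B^2+d\varsigma).$$
Finally, Lemma 11 gives $\bar\Sigma\preceq24\alpha\bar Q$. By (2),
$$\mathbb E\big[\mathcal E_n(\hat h)-\min\mathcal E_n\big]\le\frac{648}{T+1}\Big(\alpha(B^2+d\sigma_w^2)+\frac{d\sigma_\epsilon^2}n\Big).$$
The claim follows from $\alpha\le C(\lambda+k^{-3})$. ∎
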